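# An Exact Long-Haul Noise Model for Soliton Eigenvalues in the Ablowitz–Ladik Discretisation of the Optical Fibre Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Gaussian models of the noise in a soliton eigenvalue rest on adiabatic perturbation theory, which leaves out the radiation and the amplifier noise already in the fibre. We derive a model that keeps both and requires no high signal-to-noise ratio. The channel is the integrable Ablowitz–Ladik discretisation of the stochastic nonlinear Schrödinger equation, on a block with randomly twisted periodic boundary conditions, with a finite-energy input and a positive amount of launch noise. We let the noise per unit length tend to zero at fixed accumulated noise, then the block length to infinity, and then the sampling step to zero. In this limit, any one eigenvalue located at the input pulse follows an explicit diffusion for as long as it stays off the real axis. The diffusion is not the one behind the noncentral chi-squared channel. Its variance rates are larger, its drift at high signal-to-noise ratio is 1/3 instead of 1/2, and it reaches the real axis almost surely. The proof rests on an ergodic theorem for a lattice soliton travelling through white noise.

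## I. Introduction

In normalised units, a fibre with ideal distributed amplification is described by the stochastic nonlinear Schrödinger equation

$$jq_z=q_{tt}+2|q|^2q+j\epsilon G(t,z),\tag{1}$$

where $j=\sqrt{-1}$ and $G$ is circularly symmetric complex white noise. Without noise, the nonlinear Fourier transform (NFT) attaches to the signal conserved eigenvalues $\zeta=\alpha+j\beta$ and spectral amplitudes, and both can carry data [2]. For an isolated soliton with centre $T_0$, the spectral amplitude satisfies $\ln|Q^{(d)}|=2\beta T_0+\ln2\beta$. Gordon and Haus [3] found that the jitter of $T_0$ over long distances is accumulated eigenvalue noise. Zhang and Chan [1] used this mechanism to model the spectral amplitudes of $N$-solitons by integrals of the eigenvalue paths. The statistics of such a model are known only once the law of those paths is known.

The law in common use comes from adiabatic perturbation theory for one soliton [4], [5]. In terms of the accumulated noise density $D$, with $dD=\epsilon^2dz$, it reads

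$$d\alpha=\sqrt{\beta/6}\,dW_1,\qquad d\beta=\tfrac12\,dD+\sqrt{\beta/2}\,dW_2,\qquad dT_0=4\alpha\,dz.\tag{2}$$

Here $W_1,W_2$ are independent Brownian motions in the variable $D$. The output $\beta$ is a scaled noncentral chi-squared variable with four degrees of freedom. This is the basis of the non-Gaussian statistics in [1] and of the scalar soliton channel in [6]. First-order statistics for more general pulses are given in [7], [8].

Equation (2) treats the field as a pure soliton at every distance. Its non-Gaussian effects have relative size $D/\beta$, and so do the effects of the neglected noise background. A non-Gaussian model therefore has to include the background.

For a white noise signal, Kazakopoulos and Moustakas computed the Lyapunov exponent and the density of eigenvalues [9]. They later studied the noise covariance to first order and evaluated the resulting rates numerically [10]. Rigorous stochastic modulation results, such as [11], [12] for the Korteweg–de Vries equation, concern a soliton with a small remainder. Tagged quasi-particles of the Toda lattice at equilibrium are analysed in [13], where the eigenvalues do not move. We know of no earlier derivation of the eigenvalue dynamics of a noisy fibre at finite $D/\beta$.

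Section II summarises the contributions, and Section III sets up the channel. Section IV studies a soliton in white noise. Section V derives the channel model, Section VI compares it with perturbation theory, and Section VII concludes. The lemmas are proved in the appendices.

## II. Contributions

Put

$$x=\frac{2\beta}{D},\qquad \Lambda(x)=\coth x-\frac1x,\qquad \gamma=\beta\Lambda(x)=\beta\coth\frac{2\beta}{D}-\frac D2 .\tag{3}$$

Our main result, Theorem 3, replaces (2) by

$$\boxed{\;d\alpha=\sqrt{\frac{\beta^2}{3\gamma}-\frac\gamma6}\;dW_1,\qquad d\beta=\frac13\frac{\partial\gamma}{\partial\beta}\,dD+\sqrt{\frac{\beta^2}{3\gamma}+\frac\gamma6}\;dW_2,\qquad dT_0=4\alpha\,dz.\;}\tag{4}$$

There is no expansion in $D/\beta$. The law is the same for an eigenvalue of a soliton, of an $N$-soliton, or of a pulse with continuous spectrum.

White noise in (1) has to be regularised, and we use the Ablowitz–Ladik (AL) lattice. The theorem concerns the iterated limit described in the abstract. It assumes launch noise $D_0>0$ and follows one eigenvalue at a time, by continuity.

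Two further results lead to it. Theorem 1 shows that the environment seen by a soliton on the infinite lattice is ergodic, although the dynamics has infinitely many conservation laws. Theorem 2 evaluates the resulting averages in closed form.

Several ingredients are borrowed. The function $\gamma$ and the eigenvalue density below are those of [9]. The Darboux transformation of the AL lattice is classical [14], [16], and we use it to obtain a Burke property in the sense of [17]. The ergodicity proof adapts Tartar's use of the div–curl lemma [18]. Averaging of weak noise over an integrable flow has a long history; see [22].

## III. Preliminaries

### A. The Sampled Channel

Fix a sampling step $h$. Put $u_k=hq(kh,z)$ and $s=z/h^2$, and let a dot denote $\partial_s$. The AL equation is

$$j\dot u_k=(1+|u_k|^2)(u_{k+1}+u_{k-1})-2u_k.\tag{5}$$

We use a block of $n$ samples centred at $k=0$, with $u_{k+n}=e^{-2j\theta}u_k$. The twist $\theta$ is uniform on $[0,2\pi)$, independent of the noise, and fixed during transmission.

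Let $w_k$ have the argument of $u_k$, with $|w_k|^2=\ln(1+|u_k|^2)$. These are canonical variables, and $w_k=u_k+O(|u_k|^3)$. In them, (5) is a smooth vector field $\mathcal X$ that preserves Lebesgue measure and $\sum|w_k|^2$ [15]. Our channel is

$$dw=h^{-2}\mathcal X(w)\,dz+\epsilon\sqrt h\,dW,\tag{6}$$

where the $W_k$ are independent complex Brownian motions with $\mathrm E|dW_k|^2=dz$. The launched signal is the restriction to the block of an input $w^{\rm in}\in\ell^2(\mathbb Z)$, plus independent circular Gaussian noise of variance $hD_0$ per sample. We write

$$D=D_0+\epsilon^2z,\qquad \sigma=hD,\qquad \nu=1/\sigma,$$

and always take $h$ so small that $\nu\ge50$.

With zero input, the $w_k$ are independent circular Gaussians of variance $\sigma$ at every distance. Let $\mu$ be the corresponding product law of $(u_k)_{k\in\mathbb Z}$. Under $\mu$, $u_k$ has moments of all orders below $2\nu$. For $\nu>1$, equation (5) on $\mathbb Z$ has global solutions for $\mu$-almost all data, and their flow $\Phi_s$ preserves $\mu$ [15, Theorems 4.3 and 4.4].

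Call a solution *tame* if $\sum_k\langle k\rangle^{-2}|u_k|^6$ is locally integrable in $s$, where $\langle k\rangle=1+|k|$. The solutions above are almost surely tame, by Fubini's theorem. Tame solutions are determined by their data. Indeed, they satisfy $|u_k(s)|\le A(s)\langle k\rangle^{1/3}$ with $A\in L^6_{\rm loc}$. Iterating the integral equation $m$ times then bounds the difference of two of them at a fixed site by $C^mm^{2m/3}/m!$, which tends to zero.

### B. The Nonlinear Fourier Transform of a Block

Put $\kappa=-jh\zeta=\eta+j\vartheta$, so that $\eta=h\beta$, $\vartheta=-h\alpha$ and $x=2\nu\eta$. Let $\xi=e^\kappa$, $Z=\mathrm{diag}(\xi,\xi^{-1})$, and

$$U(u)=\frac1{\sqrt{1+|u|^2}}\begin{pmatrix}1&u\\-\bar u&1\end{pmatrix},\quad L_k=Z^{1/2}U(u_k)Z^{1/2},\quad V_k=-j\begin{pmatrix}R_k&\xi u_k-u_{k-1}/\xi\\ \bar u_k/\xi-\xi\bar u_{k-1}&-R_k\end{pmatrix},\tag{7}$$

where $R_k=\mathrm{Re}(u_k\bar u_{k-1})+\frac12(\xi-\xi^{-1})^2$. Equation (5) is equivalent to $\dot L_k=V_{k+1}L_k-L_kV_k$ [14].

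Let $\Theta=\mathrm{diag}(e^{j\theta},e^{-j\theta})$ and $M_k=\Theta L_{k+n-1}\cdots L_k$. The trace $\Delta(\kappa)=\mathrm{tr}\,M_k$ is independent of $k$ and is conserved by (5). The *eigenvalues* are its zeros with $\eta>0$, with $\vartheta$ taken modulo $\pi$. There are at most $n$ of them.

At a simple eigenvalue put $\Gamma_k=M_k/\Delta'(\kappa)$. If $\nabla_k$ is the gradient in $w_k\in\mathbb R^2$, then

$$\Gamma_{k+1}=L_k\Gamma_kL_k^{-1},\qquad\dot\Gamma_k=[V_k,\Gamma_k],\qquad\nabla_k\kappa=-\mathrm{tr}(L_k^{-1}\nabla_kL_k\,\Gamma_k).\tag{8}$$

The weights $d_k=\mathrm{tr}(L_k^{-1}\partial_\kappa L_k\,\Gamma_k)$ and the currents $c_k=\mathrm{tr}(\partial_\kappa V_k\,\Gamma_k)$ satisfy

$$\sum_kd_k=1,\qquad\dot d_k=c_{k+1}-c_k,\qquad |d_k|+|\nabla_k\kappa|+|w_k\cdot\nabla_k\kappa|\le C\|\Gamma_k\|.\tag{9}$$

Thus $\Gamma_k$ locates the eigenvalue in time. For a soliton, $\|\Gamma_k\|\approx h\beta\,\mathrm{sech}\,2\beta(kh-T_0)$. We define

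$$\Sigma_{ab}=\frac12\sum_k\nabla_ka\cdot\nabla_kb\quad(a,b\in\{\eta,\vartheta\}),\qquad\mathcal V=-\mathrm{Re}\sum_kc_k.\tag{10}$$

The matrix $\Sigma$ is the covariance rate of the eigenvalue per unit of $\sigma$. The quantity $\mathcal V$ is the velocity of the centre $\mathrm{Re}\sum kd_k$. The displacement of the centre by propagation is $T=h\int\mathcal V\,ds$.

### C. The Darboux Transformation

For $v=(v_+,v_-)\ne0$, let $[v]$ be its complex line and let $v^\star=(\bar v_-,\bar v_+)$. Define $N>0$ and $y\in[-\eta,\eta]$ by $|Z^{\pm1/2}v|^2=N^2e^{\mp y}$. Equivalently,

$$|v_\pm|^2=N^2\,\frac{\sinh(\eta\mp y)}{\sinh2\eta}.\tag{11}$$

On the set of lines we use the measure $d\ell=dy\,d\arg(v_-/v_+)/2\pi$. Put $a=e^{y-j\vartheta}$, $r=-2\sinh(2\eta)v_+\bar v_-/N^2$ and $g=-2\sinh(2\eta)v^\star/N^2$. For a free spectral variable $\tau$, let

$$\mathsf G(\tau)=\begin{pmatrix}a\tau-(a\tau)^{-1}&r\\-\bar r&\bar a/\tau-\tau/\bar a\end{pmatrix}.\tag{12}$$

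By (11),

$$\mathsf G(\xi)p=\det(v,p)\,g,\qquad\det\mathsf G(\tau)=2\cosh2\eta-e^{-2j\vartheta}\tau^2-e^{2j\vartheta}\tau^{-2}.\tag{13}$$

**Lemma 1.** *Let $v_{k+1}=L_kv_k$ be a nonzero solution, and define the transform of $u$ by $\tilde u_k=\bar a_k(r_k-a_ku_k)$.*

1. *With $\xi$ replaced by $\tau$ in (7), we have $\mathsf G_{k+1}L_k=\tilde L_k\mathsf G_k$. Moreover,*
$$r_{k+1}=u_k/a_{k+1}+\bar a_{k+1}\tilde u_k,\qquad|w_k|^2+2y_k=|\tilde w_k|^2+2y_{k+1}.\tag{14}$$
2. *We have $g_{k+1}=\tilde L_kg_k$, and the transform of $\tilde u$ by $g$ is $u$.*
3. *The bijections $([v_k],w_k)\mapsto([v_{k+1}],\tilde w_k)$ and $([v_{k+1}],w_k)\mapsto([v_k],\tilde w_k)$ preserve $d\ell\,d^2w$.*
4. *If $u$ solves (5) and $\dot v_k=V_kv_k$, then $\tilde u$ solves (5) and $\dot g_k=\tilde V_kg_k$.*

**Lemma 2.** *Fix $\kappa$. For $\mu$-almost every $u$, the recursion $v_{k+1}=L_kv_k$ has solutions $\phi,\psi$ with $\ln|\phi_k|\sim h\gamma k$ and $\ln|\psi_k|\sim-h\gamma k$ as $|k|\to\infty$.*

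*The line $[\phi_0]$ is a function of $(u_k)_{k<0}$ and has law $(\nu/\sinh x)e^{-2\nu y}d\ell$. The transform $(\tilde u_k)_{k<0}$ by $\phi$ has the product law and is independent of $[\phi_0]$. The same holds for $\psi$, with $k\ge0$ and $e^{2\nu y}$.*

The proofs are in Appendix B. Along a tame solution, $\int\|V_k\|ds=o(|k|)$ on bounded intervals. Hence $\phi$ and $\psi$ keep their growth rates when they are propagated by $\dot v=Vv$.

### Notations

The shift in $k$ is $S$. Matrix norms are Hilbert–Schmidt norms, and $\omega$ is the unitarily invariant probability on lines. Constants $c,C$ do not depend on $n$ or $\epsilon$. For fixed $h$, they are locally uniform in $\sigma$ and in $\eta>0$.

## IV. A Soliton in a White Noise Background

### A. The Ensemble

Draw a background $\tilde u$ from $\mu$, and normalise its solutions from Lemma 2 by $\det(\phi,\psi)=1$. For $b\ne0$, let $u$ be the transform of $\tilde u$ by $\phi+b\psi$. By Lemma 1, $u$ has a solution $v$ with $[v^\star]=[\phi+b\psi]$ that decays exponentially at both ends. This is a soliton with eigenvalue $\kappa$ in white noise. Put

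$$I=\sum_k\det(v_{k+1},\partial_\kappa L_kv_k),\qquad\Gamma_kp=v_k\det(v_k,p)/I.$$

We use (8)–(10) to define $\nabla_k\kappa,d_k,\Sigma,\mathcal V$ on the infinite lattice. The measures

$$\mathbf P_\kappa=\Big(\frac{\nu}{\pi\sinh x}\Big)^2\mu(d\tilde u)\,d^2\ln b,\qquad\mathbf P=\mathbf P_\kappa\,d^2\kappa\tag{15}$$

do not depend on the scaling of $\phi$. They are invariant under $S$ and, by Lemma 1, under the flow.

Let $\langle\cdot\rangle$ be the normalised $\mathbf P_\kappa$-integral over a fundamental domain of $S$, for instance the set where $|v_k|$ has its first maximum at $k=0$. If $\rho$ is the mass of this domain, then every integrable $\chi$ satisfies

$$\mathbf P_\kappa[\chi]=\rho\,\Big\langle\sum_k\chi\circ S^k\Big\rangle,\qquad\rho=\frac{2\nu}{\pi}\,\frac{x\Lambda(x)}{\sinh^2x}.\tag{16}$$

To obtain the value of $\rho$, scale $|\phi_0|=1$ and put $t=\frac12\ln|b|$. Take $\chi=1\{t\ge0\}-1\{t\ge\ln|\phi_1|\}$. Its shifts sum to one, and its integral against $\mu\,d^2\ln b$ is $4\pi h\gamma$.

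**Lemma 3.** *Scale $v$ so that $N(v_0)=1$. Then*

$$I=\frac{\det(\phi_0,\psi_0)}{\sinh(2\eta)\det(\phi_0,v_0^\star)\det(\psi_0,v_0^\star)}\neq0,\tag{17}$$

$$|I|^{-2}\,\mathbf P_\kappa=\frac{\nu^2\sinh2\eta}{\pi\sinh^2x}\,\mu(d\tilde u)\,d\ell([v_0]).\tag{18}$$

The next lemma says that this ensemble is what a typical eigenvalue of a long block sees. For a block of pure noise, let $\mathbf P_n[\chi]=\mathrm E\sum_\kappa\chi$, where the sum is over the eigenvalues.

**Lemma 4.** *Let $n\ge3$.*

1. *For almost every $\theta$, the set of $w$ having a multiple eigenvalue is a finite union of submanifolds of codimension at least two.*
2. *Restrict $\kappa$ to a compact set. Then $\mathbf P_n[\|\Gamma_0\|^2+\|\Gamma_0\|(1+|u_l|^6)]\le C$ for all $l$. The sum $\sum_{|k|\le n/2}\langle k\rangle\|\Gamma_k\|$ is tight under the measures $\|\Gamma_0\|\mathbf P_n$.*
3. *We have $\mathbf P_n[\chi]\to\mathbf P[\chi]$ for every continuous $\chi(u,\kappa,\Gamma_0)$ that has compact support in $\kappa$ and satisfies $|\chi|\le C\|\Gamma_0\|^2+C\|\Gamma_0\|(1+|u_{-1}|+|u_0|)$.*

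Sequences $u$ carry the product topology. Lemmas 3 and 4 are proved in Appendices B and C.

### B. Ergodicity

**Theorem 1.** *Let $\nu\ge50$. A bounded measurable function $f(\tilde u,b,\kappa)$ that is invariant under the shift and the flow is $\mathbf P$-almost everywhere a function of $\kappa$. Consequently, for almost every $\kappa$ and almost every $(\tilde u,b)$, the long-distance averages of $\Sigma$ and $\mathcal V$ along (5) equal $\langle\Sigma\rangle$ and $\langle\mathcal V\rangle$.*

*Proof.* 1) We first attach a height function to the background. Propagate $\phi$ with $|\phi_0(0)|=1$, put $H(k,s)=\ln|\phi_k(s)|$, and interpolate linearly in $k$. Its gradient $\nabla H=(\partial_kH,\partial_sH)$ is stationary. Expectations in this proof include an average over $k\in[0,1]$. We claim that

$$\mathrm E\nabla H=(h\gamma,J),\qquad J=(\cosh2\eta-\mathrm Ee^{2y})\sin2\vartheta,\tag{19}$$

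where $y=y(\phi_0)$.

The first component is given by Lemma 2. For the second, write $u$ for the background and $m=\phi_{0,-}/\phi_{0,+}$. The process $\ln(|\phi_{0,+}|/|\phi_0|)$ is stationary with integrable derivative, so $J=\mathrm E\,\mathrm{Re}[(V_0)_{11}+(V_0)_{12}m]$. The sample $u_0$ is centred and independent of $m$. By (14) and Lemma 2, $\mathrm E[u_{-1}\mid m]=ar$. Since $rm=-2\sinh(\eta+y)$, we obtain

$$J=\sinh2\eta\sin2\vartheta-(\mathrm Ee^{2y}-e^{-2\eta})\sin2\vartheta,$$

which is (19). The density of $y$ is decreasing, so $\mathrm Ee^{2y}\le\sinh(2\eta)/2\eta<\cosh2\eta$. Hence $\partial_\vartheta J\ne0$ almost everywhere.

Let primes refer to $\kappa'=\kappa+j\delta$ on the same background. For unit vectors $e,e'$ and $B\in SL_2(\mathbb C)$, the chordal distance of $[Be]$ and $[Be']$ is $|\det(e,e')|/(|Be||Be'|)$. Change $\kappa'$ to $\kappa$ one site at a time. By Lemma 6 in Appendix A, site $-k$ contributes at most $C\delta e^{-ck}$ in $L^{3/2}$ to the distance between $[\phi_0']$ and $[\phi_0]$. Hölder's inequality gives $\|\nabla H'-\nabla H\|_{5/4}\le C\delta$. As $\nabla H\in L^{10}$, the variables

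$$\delta^{-1}\det(\nabla H,\nabla H')=\delta^{-1}\det(\nabla H,\nabla H'-\nabla H)$$

are uniformly integrable.

2) Suppose that $f$ is real and depends on $b$ only through $t=\frac12\ln|b|$. After a convolution in $t$, we may assume that it is continuous in $t$. Invariance means that

$$f(S^k\Phi_s\tilde u,t)=f(\tilde u,t+H(k,s)).$$

Therefore $F=f(\tilde u,H(k,s))$ is stationary, and $F\nabla H$ is a stationary gradient field.

For an ergodic action of $\mathbb R^2$, two stationary square-integrable gradient fields satisfy the div–curl identity [19, Ch. 7]

$$\mathrm E\det(A,A')=\det(\mathrm EA,\mathrm EA').\tag{20}$$

Our action is ergodic because $S$ is. Applied to $F\nabla H$ and $\nabla H$, (20) shows that their means are parallel. By (16), $\mathrm E[F\partial_kH]=h\gamma\langle f\rangle$. Thus $\mathrm E[F\nabla H]=\langle f\rangle(h\gamma,J)$, and the same holds for $f^2$.

Now apply (20) to the pairs $(F\nabla H,F'\nabla H')$ and $(F^2\nabla H,\nabla H')$, and subtract:

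$$\mathrm E\big[F(F'-F)\det(\nabla H,\nabla H')\big]=\big(\langle f\rangle\langle f\rangle'-\langle f^2\rangle\big)\,h\gamma\,(J'-J).$$

Translations are continuous in $L^1$. So along a sequence $\delta\to0$, for almost every $\kappa$, we have $F'\to F$ in probability and $\langle f\rangle'\to\langle f\rangle$. Divide by $\delta$. The left side tends to zero by uniform integrability, and hence $\langle f^2\rangle=\langle f\rangle^2$. Thus $f$ depends only on $\kappa$.

3) Multiplication of $b$ by a constant commutes with the shift and the flow. Every Fourier component $f_m$ of an invariant function in $\arg b$ is therefore invariant. It remains to exclude $m\ne0$.

Apply part 2) to $f_m(\tilde u,cb)\overline{f_m(\tilde u,b)}$. For almost every $\kappa$ at which $f_m\ne0$, this gives $f_m(\tilde u,cb)=\chi(c)f_m(\tilde u,b)$, where $\chi$ is a unitary character with $\chi(e^{j\varphi})=e^{jm\varphi}$. The quotient $\Psi=f_m/\chi(b)$ depends only on $\tilde u$ and on the chosen vector $\phi_0$. It satisfies

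$$\Psi(\tilde u,c\phi_0)=\chi(c)^{-2}\Psi(\tilde u,\phi_0),\qquad\Psi(S^k\tilde u,\phi_k)=\Psi(\tilde u,\phi_0).$$

Let $\Psi_0(\tilde u)$ be its value for $\phi_{0,+}=1$. Then $\Psi_0=\chi(\phi_{k,+})^{-2}\,\Psi_0\circ S^k$. On the right, approximate $\Psi_0$ in $L^2$ by a function of finitely many samples. Letting $k\to-\infty$ shows that $\Psi_0$ is a function of $(\tilde u_k)_{k<0}$. Letting $k\to+\infty$ shows that it is a function of $[\phi_0]$ and $(\tilde u_k)_{k\ge0}$. The two half-lines are independent, so $\Psi$ is a function of the vector $\phi_0$ alone.

Hence $\Psi\circ L_0=\Psi$ almost everywhere on $\mathbb C^2$, for almost every value of the sample in $L_0$. The stabiliser of $\Psi$ in $SL_2(\mathbb C)$ is a closed group. It contains every $Z^{1/2}U(u)Z^{1/2}$, hence every $Z^{1/2}U(u)Z^{-1/2}$, and hence $Z^{1/2}SU(2)Z^{-1/2}$. So $\Psi(v)$ depends only on $|Z^{-1/2}v|$, which forces $m=0$.

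The last assertion of the theorem follows from Birkhoff's theorem, since $\Sigma$ and $\mathcal V$ are integrable by Lemma 4. ∎

### C. Noise Statistics

**Theorem 2.** *For almost every $(\sigma,\kappa)$ with $\nu\ge50$, we have $\langle\mathcal V\rangle=-J/(h\gamma)$ and $\langle\sum_kw_k\cdot\nabla_k\kappa\rangle=2\eta$. As $h\to0$, locally uniformly in $\alpha\in\mathbb R$ and $\beta,D>0$,*

$$\frac{\langle\Sigma_{\vartheta\vartheta}\rangle}h\to\frac{\beta^2}{3\gamma}-\frac\gamma6,\qquad\frac{\langle\Sigma_{\eta\eta}\rangle}h\to\frac{\beta^2}{3\gamma}+\frac\gamma6,\qquad\frac{\langle\Sigma_{\eta\vartheta}\rangle}h\to0,\qquad-\frac{J}{h^2\gamma}\to4\alpha.\tag{21}$$

*Proof.* 1) The centre $X=\mathrm{Re}\sum kd_k$ satisfies $X(s)/s\to\langle\mathcal V\rangle$ by Theorem 1. The difference $t-H(X(s),s)$ is a shift-invariant function of the state at distance $s$, so it is tight.

By Birkhoff's theorem, $H(0,s)/s$ converges. Its limit is shift invariant and therefore equals $J$. Also, $H(\cdot,s)-H(0,s)$ has the law of $H(\cdot,0)$. Thus $H(k,s)=h\gamma k+Js+o(s)$ in probability, uniformly for $|k|\le Cs$. It follows that $h\gamma\langle\mathcal V\rangle+J=0$. The last limit in (21) follows from $\cosh2\eta-\mathrm Ee^{2y}=2h\gamma+O(h^2)$.

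2) The maps $u_k\mapsto e^{j(2k+1)\vartheta_0}u_k$ and $u_k\mapsto\bar u_k$ are linear isometries in $w$. They send $\kappa$ to $\kappa+j\vartheta_0$ and to $\bar\kappa$, and they preserve $\mathbf P$. So $\langle\Sigma\rangle$ and $\langle w\cdot\nabla\kappa\rangle$ do not depend on $\vartheta$, and the latter is real.

Let $\chi(\eta)$ be smooth, zero near $0$ and constant near infinity. Gaussian scaling and Lemma 4 give, in the weak sense in $\sigma$,

$$\partial_\sigma\big(n^{-1}\mathbf P_n[\chi]\big)=(2\sigma)^{-1}\mathbf P_n[\chi'(\eta)\,w_0\cdot\nabla_0\eta].$$

On $|\xi|=1$ we have $|\Delta|\le2$, and the leading coefficient of $\Delta$ has modulus $e^{-|w|^2/2}$. Jensen's formula yields $\sum_\kappa\eta\le1+|w|^2/4$, so no mass escapes to $\eta=\infty$. By (9) and Lemma 4, $n^{-1}\mathbf P_n[\chi]\to\int\chi\rho\,d^2\kappa$. Since $\sigma\rho$ is a function of $\eta/\sigma$, the derivative of this limit is $\int(\eta/\sigma)\chi'\rho\,d^2\kappa$. Comparison with the limit of the right side gives $\langle w\cdot\nabla\eta\rangle=2\eta$.

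3) Scale $N(v_0)=1$ and put $e=I\nabla_0\kappa\in\mathbb C^2$. By (8), $e$ is a bounded smooth function of $w_0$ and $v_0$. Equations (16) and (18) give

$$\langle\Sigma_{\eta\eta}+\Sigma_{\vartheta\vartheta}\rangle=\frac{\sinh2\eta}{4\Lambda}\,\mathrm E|e|^2,\qquad\langle\Sigma_{\eta\eta}-\Sigma_{\vartheta\vartheta}+2j\Sigma_{\eta\vartheta}\rangle=\frac{\sinh2\eta}{4\Lambda}\,\mathrm E\Big[(e_1^2+e_2^2)\frac{\bar I}{I}\Big],$$

where the expectation is under $\mu\,d\ell/2\eta$.

Let $h\to0$ along any convergent sequence of parameters. By (14), $w_0\to0$ in probability, so $e$ approaches $(v_+^2+v_-^2,\;j(v_-^2-v_+^2))$. The lines $[v_0],[\phi_0],[\psi_0]$ are independent. By Lemma 2, their densities relative to $\omega$ become proportional to $1$ and $e^{\pm x(|v_+|^2-|v_-|^2)}$, evaluated on unit vectors.

Bounded convergence gives $\mathrm E|e|^2\to4/3$. By (17) and Lemma 8 in Appendix A, the second expectation tends to $4\Lambda^2/6$. After division by $h$, the two expressions therefore tend to $2\beta/(3\Lambda)$ and $\beta\Lambda/3$. This proves (21). ∎

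## V. A Channel Model for a Discrete Eigenvalue

### A. Modelling Methodology

We follow the joint density of the waveform and of one marked eigenvalue. Over a long fibre, propagation is fast compared with the noise, so this density becomes invariant under (5). The following lemma, proved in Appendix D from Theorem 1, shows that in a long block it then depends on the eigenvalue alone.

**Lemma 5.** *Let $f_n(\sigma,\theta,w,\kappa)$, with $\sigma$ in a compact interval, be uniformly bounded and invariant under the shift and under (5). Along a subsequence there is a bounded function $f_\infty(\sigma,\kappa)$ such that*

$$\int\mathbf P_n[f_n\chi]\,d\sigma\to\int\mathbf P[f_\infty\chi]\,d\sigma$$

*for all $\chi$ as in Lemma 4, which may also depend continuously on $\sigma$.*

### B. A Noisy Input-and-output Relationship

Sets of codimension two are polar for Brownian motion, and by Girsanov's theorem also for (6). By Lemma 4, an eigenvalue therefore has a unique continuation for as long as $\beta>0$. Let $Y=\epsilon^2T$ be its rescaled displacement.

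Fix $0<D_0<\dots<D_m$, a strip $O=\{\beta_-<\beta<\beta_+\}$ with $0<\beta_-<\beta_+<\infty$, and a compact set $K\subset O$. For real numbers $p_i$ and continuous functions $g_i$ with compact support in $O$, put

$$\Xi=1\{\zeta(D)\in O\text{ for }D_0\le D\le D_m\}\prod_{i=1}^mg_i(\zeta(D_i))\,e^{jp_i[Y(D_i)-Y(D_{i-1})]}.\tag{22}$$

These functionals determine the finite-dimensional laws of $(\zeta,Y)$, killed when $\zeta$ leaves $O$. Let $F(\zeta_0)$ be the expectation of $\Xi$ for the diffusion (4), with $dY=4\alpha\,dD$, started from $\zeta_0$ at $D_0$.

**Theorem 3.** *For each $h$, let $w^{\rm in}\in\ell^2(\mathbb Z)$ and $\delta>0$ be arbitrary. For each $n$ and $\epsilon$, let a measurable function of the launched signal and the twist select, on an event $\mathcal A$, an eigenvalue $\zeta_0\in K$ with $\|\Gamma_0\|\ge\delta$. Follow this eigenvalue through the channel (6). Then*

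$$\lim_{h\to0}\ \limsup_{n\to\infty}\ \limsup_{\epsilon\to0}\ \Big|\mathrm E\big[1_{\mathcal A}\,(\Xi-F(\zeta_0))\big]\Big|=0.\tag{23}$$

The condition on $\Gamma_0$ says that the selected eigenvalue is located at the input pulse, and does not recede from it as the block grows.

*Proof.* Fix a small $h$ until part 5). Let $m_n=\mathbf P_n/n$, a measure of mass at most one that depends on $\sigma$.

1) *Reduction to a bounded density.* The likelihood ratio of the launched signal against pure noise is tight, uniformly in $n$, because $w^{\rm in}\in\ell^2$. Discard the event that it exceeds $C_1$. Then discard the event that $\sum\|\Gamma_k\|>C_2$. By Lemma 4, the discarded probability can be made arbitrarily small, uniformly in $n$ and $\epsilon$.

The dynamics and $\Xi$ are invariant under shifts and under a global phase rotation, so we may average the initial law over both. The averaged law has a shift-invariant density $f_0$ relative to $m_n$, and

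$$f_0\le C_1\,\#\{k:\|\Gamma_k\|\ge\delta\}\le C_1C_2/\delta.$$

We treat $m=1$ for arbitrary uniformly bounded, shift-invariant, complex $f_0$, which may depend on $n$ and $\epsilon$. The general case then follows by induction from the Markov property.

2) *The limit $\epsilon\to0$.* For fixed $\theta$, the pairs $(w,\kappa)$ with $\kappa$ a simple eigenvalue in $O$ form a manifold $\mathcal M$ with local coordinates $w$. Let $f$ be the density relative to $m_n$ of the killed law, weighted by $e^{jpY}$. On $\mathcal M$ it solves

$$\partial_\sigma f=\tfrac14\nabla^2f-\sigma^{-1}w\cdot\nabla f-\epsilon^{-2}h^{-3}\mathcal X\cdot\nabla f+jph^{-2}\mathcal Vf.$$

Exhaust $\mathcal M$ by smooth relatively compact domains. The solutions of the Dirichlet problems converge to $f$. The last two terms do not affect $m_n[|f|^2]$. The maximum principle and the energy identity therefore give

$$|f|\le\|f_0\|_\infty,\qquad\int m_n[|\nabla f|^2]\,d\sigma\le2\|f_0\|_\infty^2,\qquad f\in L^2_\sigma H_0^1(\mathcal M).$$

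Let $g(\sigma,\kappa)$ be smooth, with compact support in $O$. It is an admissible test function. Indeed, $\nabla\kappa\in L^2(m_n)$, the multiple eigenvalues form a set of zero capacity, and cutoffs at infinity may be taken radial. Since $\mathcal X\cdot\nabla g=0$,

$$m_n[fg]\Big|_{\sigma_0}^{\sigma_1}=\int_{\sigma_0}^{\sigma_1}m_n\Big[f\partial_\sigma g-\tfrac14\nabla f\cdot\nabla g+\frac f{2\sigma}\,w\cdot\nabla g+\frac{jp}{h^2}\mathcal Vfg\Big]d\sigma.\tag{24}$$

Take a weak limit $f_n$ along any sequence $\epsilon\to0$, together with weak limits of the endpoint densities. The bounds and (24) persist. Multiplying the equation by $\epsilon^2$ shows that $\mathcal X\cdot\nabla f_n=0$, so $f_n$ is invariant under (5). Extend $f_n$ by zero outside $O$. Lemma 5 provides a limit $f_\infty(\sigma,\kappa)$.

3) *The limit of the gradient.* By shift invariance, $\int\mathbf P_n[|\nabla_0f_n|^2]d\sigma\le C$. Along a further subsequence, $\nabla_0f_n$ converges to some $\mathbf f\in L^2(\mathbf P\,d\sigma)$, when tested against continuous functions of order $\|\Gamma_0\|$. We show that

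$$\mathbf f=\partial_\eta f_\infty\,\nabla_0\eta+\partial_\vartheta f_\infty\,\nabla_0\vartheta.$$

Let $\mathcal J=\det(\nabla_0\eta,\nabla_0\vartheta)$. With $N(v_0)=1$, the product $|I|^2\mathcal J$ is a real-analytic function of $(w_0,[v_0])$, and it is not identically zero at $w_0=0$. So $\mathcal J\ne0$ almost everywhere.

Let $\chi$ be a smooth compactly supported function of $\sigma$, $\kappa$ and finitely many $w_k$. Put

$$k_\chi=\mathbf P_\kappa[\chi\mathcal J],\qquad\mathcal D\chi=\det(\nabla_0\chi-2\nu\chi w_0,\nabla_0\vartheta),$$

where $\nabla_0\chi$ includes the dependence through $\kappa$. By (18), $k_\chi$ is smooth in $(\sigma,\kappa)$. The rotated gradient of $\vartheta$ in the $w_0$-plane is divergence free. Integration by parts therefore gives

$$\mathbf P_n[\chi\det(\nabla_0f,\nabla_0\vartheta)]=-\mathbf P_n[f\,\mathcal D\chi],$$

both for $f=f_n$ and for smooth functions $f$ of $(\sigma,\kappa)$. No second derivative of $\kappa$ appears, and Lemma 4 applies to $\mathcal D\chi$. The second choice of $f$ gives $\mathbf P_\kappa[\mathcal D\chi]=\partial_\eta k_\chi$ in the limit. The first choice then gives

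$$\int\mathbf P[\chi\det(\mathbf f,\nabla_0\vartheta)]\,d\sigma=-\iint f_\infty\,\partial_\eta k_\chi\,d^2\kappa\,d\sigma.\tag{25}$$

Near any given $(\sigma,\kappa)$, there is a $\chi_0$ with $k_{\chi_0}\neq0$. The choice $\chi=g\chi_0/k_{\chi_0}$ gives $k_\chi=g$, and bounds the left side of (25) by $C\|g\|_2$. So $\partial_\eta f_\infty\in L^2_{\rm loc}$.

The decaying solution is determined by $(u,\kappa)$, so the functions $\chi$ generate the full $\sigma$-algebra. Equation (25) now yields $\det(\mathbf f,\nabla_0\vartheta)=\mathcal J\,\partial_\eta f_\infty$. Exchanging the roles of $\eta$ and $\vartheta$ proves the formula for $\mathbf f$. We did not require $\chi$ to be supported in $O$, and $f_\infty$ vanishes outside $O$. Hence $f_\infty\in L^2_\sigma H_0^1(O)$.

4) *The limit $n\to\infty$.* By shift invariance, each term of (24) can be moved to site zero. For example, $m_n[fg]=\mathbf P_n[fgd_0]$ and $m_n[\nabla f\cdot\nabla g]=\mathbf P_n[\nabla_0f\cdot\nabla_0g]$. Pass to the limit with part 3), (16) and Theorem 2. We find that $f_\infty\rho$ is the weak solution of the forward Dirichlet problem for

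$$\frac1{2\rho}\sum_{a,b}\partial_a\big(\rho\langle\Sigma_{ab}\rangle\partial_b\big)+\frac\eta\sigma\,\partial_\eta+\frac{jp}{h^2}\langle\mathcal V\rangle.\tag{26}$$

Its initial and final values are the limits of the $\kappa$-marginals. For small $h$, this operator is uniformly elliptic on $O$ by (21).

Let $F_h$ solve the backward Dirichlet problem with terminal value $g_1$. Weak solutions of these two problems are unique and in duality, and $F_h$ is bounded and continuous [21, Ch. III]. All the subsequences were arbitrary, so

$$\limsup_{n\to\infty}\limsup_{\epsilon\to0}\big|\mathrm E[1_{\mathcal A}(\Xi-F_h(\zeta_0))]\big|=0.$$

5) *The limit $h\to0$.* Write (26) in the variables $(\alpha,\beta,D)$. Its coefficients converge locally uniformly by (21), and $|F_h|\le\sup|g_1|$. The De Giorgi–Nash–Moser estimates [21, Ch. III] make the $F_h$ locally equicontinuous up to the boundary and the terminal time. Every limit is a bounded solution of the limiting equation, whose coefficients are smooth.

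The drift of $\beta$ in that equation is

$$\frac1{2\rho}\partial_\beta\Big(\rho\,\frac{\beta(2+\Lambda^2)}{6\Lambda}\Big)+\frac\beta D=\frac x6\,(1-\Lambda^2+\Lambda')=\frac13(x\Lambda)'=\frac13\,\partial_\beta\gamma.$$

Here we used $\partial_x\ln(x^2/\sinh^2x)=-2\Lambda$ and $\Lambda'=1-\Lambda^2-2\Lambda/x$. The limiting operator is thus the generator of (4) plus $4jp\alpha$. Itô's formula identifies every limit with $F$, so $F_h\to F$ uniformly on $K$. ∎

The initial density may also be any bounded function of $\kappa$. The same law therefore governs a typical eigenvalue of a white Gaussian input, with $D_0$ the power spectral density of that input.

### C. Comparison with the Gordon–Haus Effect

In (4), $\alpha$ is a martingale and $T_0$ is its integral. As $D/\beta\to0$, the variance rate of $\alpha$ tends to $\beta/6$. This gives the Gordon–Haus variance $\frac89\beta\epsilon^2\mathfrak L^3$ for a fibre of length $\mathfrak L$. At finite $D/\beta$, the background multiplies that rate by $(2-\Lambda^2)/\Lambda>1$. It multiplies the variance rate of $\beta$ by $(2+\Lambda^2)/(3\Lambda)>1$.

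**Example 1.** Let the soliton energy $4\beta$ be 20 times the noise density $D$, which is about 13 dB. Then $x=10$ and $\Lambda\approx0.9$. The rate that drives the timing jitter is 32% larger than in (2), and the rate for the amplitude is 4% larger.

## VI. Discussions

### A. Comparison with the Adiabatic Model

**Corollary 1.** *For the diffusion (4), $\beta$ reaches zero at a finite value of $D$ almost surely. If (4) is started at $D=0$ from $\alpha_0+j\beta_0$ and stopped when $\beta$ leaves $[\beta_0/2,2\beta_0]$, its moments are as follows, up to $O(D^3)$.*

| Moment | Model (4) | Model (2), as used in [1] |
|---|---|---|
| $\mathrm E(\beta-\beta_0)$ | $D/3$ | $D/2$ |
| $\mathrm E(\alpha-\alpha_0)^2$ | $\beta_0D/6+11D^2/72$ | $\beta_0D/6+D^2/24$ |
| $\mathrm E(\beta-\beta_0)^2$ | $\beta_0D/2+17D^2/72$ | $\beta_0D/2+3D^2/8$ |

*Proof.* In the time $\ln D$, the process $x$ is a homogeneous diffusion with drift $\frac23(x\Lambda)'-x$ and variance rate $x(2+\Lambda^2)/(3\Lambda)$. Both are smooth at $x=0$, where the variance rate is 2. The scale density is proportional to $\sinh^2x/[x^2(2+\Lambda^2)]$, which is not integrable at infinity. So zero is reached almost surely.

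On $[\beta_0/2,2\beta_0]$ we have $\gamma=\beta-D/2+O(e^{-c/D})$, and the probability of leaving this interval is $O(e^{-c/D})$. Up to $O(D^2)$, the drift is $1/3$ and the two variance rates are $\beta/6+D/4$ and $\beta/2+D/12$. Integration gives the table. ∎

In (2), $\beta$ is a multiple of a squared Bessel process of dimension four, and never vanishes.

### B. From Perturbation Theory

The two drifts differ even for a clean soliton. The following formal calculation, which is not used in the proofs, checks the value $1/3$ directly in the continuum.

Let $a(\lambda)=(\lambda-j\beta)/(\lambda+j\beta)$ be the scattering coefficient of a soliton. Under white noise, the Itô drift of $a$ is a multiple of $a$, and so vanishes at the eigenvalue. The rate $A(\lambda)=(da)^2/dD$ is proportional to the integral of the product of the four Jost components:

$$A(\lambda)\propto\int\frac{(\lambda^2+\beta^2\tanh^22\beta t)\,\mathrm{sech}^22\beta t}{(\lambda+j\beta)^4}\,dt\propto\frac{\lambda^2+\beta^2/3}{(\lambda+j\beta)^4}.$$

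At $\lambda=j\beta$, first-order theory gives $A/a'^2=\beta/6-\beta/2=-\beta/3$. Itô's formula applied to $a(\zeta)=0$ then gives the drift

$$\frac{A}{2a'^2}\,\partial_\lambda\ln\frac A{a'}=-\frac\beta6\cdot\Big(-\frac{2j}\beta\Big)=\frac j3 .$$

The Itô correction involves the second variation of the eigenvalue in every direction. The adiabatic calculation keeps only the motion along the soliton family, and omits the radiation.

## VII. Conclusions

For the AL discretisation of the noisy fibre, we have identified the law of one eigenvalue and of its displacement in the limit of long distance, long blocks and fine sampling, taken in this order. The law is the explicit diffusion (4), and it holds at every positive level of launch noise.

We have not treated other orders of the limits, a noiseless launch, the joint law of several eigenvalues, or the phase of the spectral amplitude. Eigenvalues are labelled by continuity, so a label may pass between two pulses whose eigenvalues nearly collide. A long block also contains eigenvalues created by the noise. A capacity analysis based on (4) would have to account for how the receiver distinguishes them from the transmitted ones.

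## Appendix A. Mathematical Tools

The first lemma is a contraction estimate of the kind familiar from products of random matrices [20].

**Lemma 6.** *Let $B_k=ZU(u_k)\cdots ZU(u_1)$ under $\mu$. Then $\sup_{|e|=1}\mathrm E|B_ke|^{-3}\le Ce^{-ck}$. The same holds for the adjoint of $B_k$.*

*Proof.* Multiply each $U(u_i)$ on the left by an independent uniform diagonal element of $SU(2)$. These factors can be commuted to the left end, so the law of $|B_ke|$ is unchanged. Each modified matrix has density $\nu|U_{11}|^{2\nu-2}\le\nu$ relative to Haar measure. If $\lambda$ is the larger singular value of $B_k$, averaging over the first factor gives

$$\mathrm E|B_ke|^{-3}\le\nu\,\mathrm E\int_0^1\big(\lambda^2t+\lambda^{-2}(1-t)\big)^{-3/2}dt=\nu\,\mathrm E\,\frac2{\lambda+\lambda^{-1}}.$$

By Lemma 2, the right side is below $1/2$ for some $k$. By continuity this holds locally uniformly in the parameters. The supremum is submultiplicative in $k$, which proves the bound. Up to bounded end factors, the adjoint has the same form. ∎

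**Lemma 7.** *If $A,B\in SL_2(\mathbb C)$ and $\mathrm{tr}\,AB=0$, then $\|AB\|\,\|BA\|\le C(\|A\|^2+\|B\|^2)$.*

*Proof.* After unitary changes of basis, $B=\mathrm{diag}(t,1/t)$ with $t\ge1$, and

$$AB=\begin{pmatrix}p&q\\r&-p\end{pmatrix},\qquad BA=\begin{pmatrix}p&qt^2\\r/t^2&-p\end{pmatrix}.$$

With $m^2=\|A\|^2+\|B\|^2$, we have $|p|,|q|\le m/t$, $|r|\le mt$ and $t\le m$. Also $|qr|\le1+|p|^2$. So any entry of $AB$ times any entry of $BA$ is at most $2m^2$ in modulus. ∎

**Lemma 8.** *Let $\phi,\psi,g$ be independent unit vectors whose lines have densities proportional to $e^{x(|\phi_+|^2-|\phi_-|^2)}$, $e^{-x(|\psi_+|^2-|\psi_-|^2)}$ and $1$ relative to $\omega$. With $\mathrm{Ph}(c)=c/\bar c$,*

$$\mathrm E\Big[(\bar g_+\bar g_-)^2\,\mathrm{Ph}\Big(\frac{\det(\phi,g)\det(\psi,g)}{\det(\phi,\psi)}\Big)\Big]=\frac{\Lambda(x)^2}6 .$$

*Proof.* Identify lines with points of the unit sphere in $\mathbb R^3$, and let $\mathbf d$ be the difference of the points of $\phi$ and $\psi$. The joint density is $(x/\sinh x)^2e^{x\,\mathbf e\cdot\mathbf d}$, where $\mathbf e$ is the third axis. Also $\bar g_+\bar g_-=\mathbf e\cdot\mathbf m(g)$, where $\mathbf m(g)\in\mathbb C^3$ is rotation equivariant and $\mathbf m\cdot\mathbf m=0$.

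The determinants are $SU(2)$ invariant, so we may average over $\mathbf e$. The function $(\mathbf e\cdot\mathbf m)^2$ is a spherical harmonic of degree two. By the Funk–Hecke formula, the average of $e^{x\mathbf e\cdot\mathbf d}(\mathbf e\cdot\mathbf m)^2$ is

$$i_2(x|\mathbf d|)\,\frac{(\mathbf d\cdot\mathbf m)^2}{|\mathbf d|^2},\qquad i_2(t)=\frac{(t^2+3)\sinh t-3t\cosh t}{t^3}.$$

Rotate so that $\phi\propto(1,t)$ and $\psi\propto(t,1)$ with $0\le t\le1$. Then $\mathbf d$ lies along the third axis. Under the uniform law, $\varrho=|\mathbf d|/2=(1-t^2)/(1+t^2)$ has density $2\varrho$.

With $c=g_-/g_+$, it remains to average $|g_+g_-|^2\,\mathrm{Ph}[(1-t/c)(1-tc)]$ over $g$. Put $R=|c|^2$. By residues, the mean of the phase factor over $\arg c$ is

$$R\quad(R<t^2),\qquad\frac{1+t^2-t^2(R+R^{-1})}{1-t^2}\quad(t^2<R\le1),$$

and it is symmetric under $R\mapsto1/R$. Integration against $R(1+R)^{-4}dR$ gives $(1+\varrho^2)/12$.

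The functions $t\,i_2(t)$ and $t^3i_2(t)$ have the primitives $\cosh t-3\sinh(t)/t$ and $(t^2+8)\cosh t-5t\sinh t$. The expectation is therefore

$$\frac{x^2}{\sinh^2x}\int_0^1\frac{\varrho(1+\varrho^2)}6\,i_2(2x\varrho)\,d\varrho=\frac{(\cosh x-x^{-1}\sinh x)^2}{6\sinh^2x}=\frac{\Lambda^2}6.\qquad∎$$

## Appendix B. Proofs of Lemmas 1–3

*Proof of Lemma 1.* 1) Both $L$ and $\mathsf G$ have odd diagonal entries and even off-diagonal entries as functions of $\tau$. Both satisfy $X_{22}(\tau)=\overline{X_{11}(1/\bar\tau)}$ and $X_{21}(\tau)=-\overline{X_{12}(1/\bar\tau)}$.

Consider $X=\mathsf G_{k+1}L_k\mathsf G_k^{-1}$. It has no pole at $\xi$, since $\mathsf G_{k+1}(\xi)L_kv_k=0$. By the symmetries, it has none at the other zeros $-\xi$ and $\pm1/\bar\xi$ of $\det\mathsf G$. As $\tau\to\infty$,

$$X_{11}\sim e^{y_{k+1}-y_k-|w_k|^2/2}\,\tau,\qquad X_{12},X_{21}=O(1),\qquad X_{22}=O(1/\tau).$$

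Since $\det X=1$, it is a matrix of the form $L$ in (7). The leading coefficient gives the second identity in (14). The $(1,2)$ entry of $\mathsf G_{k+1}L_k=X\mathsf G_k$ gives the formula for $\tilde u_k$ and the first identity.

2) If $p$ is a solution with $\det(v,p)=1$, then $g_k=\mathsf G_k(\xi)p_k$, so $g$ solves the new recursion. Replacing $v$ by $v^\star$ changes the sign of $y$ and keeps $r$. It thus replaces $\mathsf G$ by $-(\det\mathsf G)\mathsf G^{-1}$, which undoes the transformation.

3) Write $y,y'$ for $y_k,y_{k+1}$. In terms of $[v]$, the measure $\omega$ for the line $[Z^{\pm1/2}v]$ is $e^{\pm2y}d\ell/\sinh2\eta$. Since $U$ preserves $\omega$, the map $[v_k]\mapsto[v_{k+1}]$ at fixed $u_k$ has Jacobian $e^{2y+2y'}$.

Also $d^2w=e^{-|w|^2}d^2u$. By the formula for $\tilde u_k$ and (14), the map $w_k\mapsto\tilde w_k$ has Jacobian $e^{2y+2y'}$ at fixed $[v_k]$, and $e^{-2y-2y'}$ at fixed $[v_{k+1}]$. The factors cancel in both compositions.

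4) Let $E=\dot{\mathsf G}+\mathsf GV-\tilde V\mathsf G$. Its coefficients of order $\tau^{\pm3}$ cancel, and those of order $\tau^{\pm2}$ vanish by the two formulas for $r_k$. Also $E(\xi)v=0$. As in part 1), $E\mathsf G^{-1}$ has no poles, so it is a constant $\mathrm{diag}(c,\bar c)$. Its trace is $\partial_s\ln\det\mathsf G=0$.

The coefficient of $\tau$ in $E_{11}$ gives $c=\dot y_k+\mathrm{Im}(\tilde u_k\bar{\tilde u}_{k-1}-u_k\bar u_{k-1})$, which is real. So $E=0$. The zero-curvature equation for $\tilde u$ and the equation for $g$ follow. ∎

*Proof of Lemma 2.* By Lemma 1, the map $([v_k],w_k)\mapsto([v_{k+1}],\tilde w_k)$ preserves $e^{-2\nu y-\nu|w|^2}d\ell\,d^2w$. So the stated law is stationary for the chain $[v_k]$. By induction, the transformed samples are independent, with the original law, and independent of the current line.

The increment of $\ln|Z^{-1/2}v_k|$ is $-y_k$, with mean $\eta\Lambda(x)=h\gamma>0$. The stationary law has a density, so this is the top Lyapunov exponent. Oseledets' theorem provides $\phi$ and $\psi$. An independent line with a density, started far to the left, approaches $[\phi_k]$ in probability. This proves the claims for $\phi$. The second bijection in Lemma 1 gives those for $\psi$. ∎

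*Proof of Lemma 3.* Apply Lemma 1 to $(u,v)$, which returns $\tilde u$. Let $\mathsf G'=\tau\partial_\tau\mathsf G$ at $\tau=\xi$, and let $I_k$ be the part of the sum $I$ over the sites below $k$. Differentiating $\mathsf G_{k+1}L_k=\tilde L_k\mathsf G_k$ shows that

$$\hat\phi_k=\mathsf G_k'v_k+I_kg_k,\qquad\hat\psi_k=\hat\phi_k-Ig_k$$

solve the recursion for $\tilde u$. Since $|g_k|\le C/|v_k|$, they decay at $-\infty$ and at $+\infty$ respectively. By (13),

$$\det(\hat\phi,g)=\det(\hat\psi,g)=-4\sinh2\eta,\qquad\det(\hat\phi,\hat\psi)=4I\sinh2\eta.$$

They are thus nonzero multiples of $\phi$ and $\psi$, and (17) follows.

We have $b=-\det(\phi_0,v_0^\star)/\det(\psi_0,v_0^\star)$. With $c=\bar v_{0,+}/\bar v_{0,-}$, equations (17) and (11) give

$$d^2\ln b=\sinh^2(2\eta)\,|I|^2|v_{0,-}|^4\,d^2c=\pi\sinh(2\eta)\,|I|^2\,d\ell.$$

This is (18). ∎

## Appendix C. Proof of Lemma 4

Write $U_k=U(u_k)$. Then $Z^{-1/2}M_0Z^{1/2}=UP$, where

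$$U=\Theta U_{n-1}=U_{-1}\Theta,\qquad P=ZU_{n-2}Z\cdots U_0Z.$$

The matrix $U$ is independent of $u_0,\dots,u_{n-2}$ and has Haar density $\nu|U_{11}|^{2\nu-2}$. Take a singular value decomposition $P=K_1\mathrm{diag}(\lambda,\lambda^{-1})K_2$ with $K_i\in SU(2)$ and $\lambda\ge1$. With $c=(K_2UK_1)_{11}$, we have

$$\Delta=\lambda c+\lambda^{-1}\bar c.$$

Under Haar measure, $c$ is uniform on the unit disc. For $\lambda>1$, the solutions of $\Delta=0$ form a circle $\mathcal C$. It consists of the $U$ that map the leading left singular line of $P$ to its most contracted right singular line.

1) Work in the space of all $(U,u_0,\dots,u_{n-2},\xi)$. Suppose that $\lambda>1$ and that the root has multiplicity $m+1\ge2$. Then $(\Delta,\partial_\kappa^m\Delta)$ is a submersion in $(U,\kappa)$, so these points have codimension at least four.

If $\lambda=1$, write $P=ZU_{n-2}P'$. The larger singular value of $P'$ must equal $e^\eta$, which is a nontrivial analytic condition. The sample $u_{n-2}$ is then determined, and $\Delta=0$ is one more condition. The codimension is again at least four. All these sets are semi-algebraic. Projecting out $\xi$ and slicing in $\theta$ proves the first claim.

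2) Put $\mathbf Q_n=\|Z^{-1/2}\Gamma_0Z^{1/2}\|^2\,\mathbf P_n$. The weight equals $(\lambda^2+\lambda^{-2})/|\Delta'|^2$. The coarea (Kac–Rice) formula cancels $|\Delta'|^2$ and gives

$$\mathbf Q_n[\chi]=\frac1\pi\int d^2\kappa\;\mathrm E\Big[\frac{\lambda^2+\lambda^{-2}}{\lambda^2-\lambda^{-2}}\;\underset{U\in\mathcal C}{\mathrm{mean}}\;\nu|U_{11}|^{2\nu-2}\chi\Big].\tag{27}$$

We first remove the event $\lambda\le2$. By Lemma 6, it has probability at most $Ce^{-cn}$. If $e^{R/2}$ is the larger singular value of $P'$, then

$$\cosh(2\ln\lambda)=\cosh2\eta\cosh R+t\sinh2\eta\sinh R,$$

where $t\in[-1,1]$ has a bounded conditional density. Minimising over $R$ gives $\sinh^2(2\ln\lambda)\ge(1-t^2)\sinh^22\eta$. So the fraction in (27) is bounded in $L^{3/2}$.

Hölder's inequality now yields $\mathbf Q_n[1+|u_l|^{12};\lambda\le2]\le Ce^{-cn}$. For the sample contained in $U$, we use $|U_{11}|^2=(1+|u_{-1}|^2)^{-1}$. Since $\mathbf P_n[1]\le n$, the Cauchy–Schwarz inequality shows that $\mathbf P_n[\|\Gamma_0\|(1+|u_l|^6);\lambda\le2]$ is also exponentially small.

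On $\lambda>2$, the weights in (27) are bounded. For $0\le k<n$, write $P=AB$ with $B=U_{k-1}Z\cdots U_0Z$. Then $Z^{-1/2}M_kZ^{1/2}=BUA$, and Lemma 7 gives

$$\frac{\|\Gamma_k\|}{\|\Gamma_0\|}\le C\,\frac{\|A\|^2+\|B\|^2}{\|AB\|^2}\le C\big(|B^*e|^{-2}+|Ae'|^{-2}\big).$$

Here $e$ is the leading right singular vector of $A$, and $e'$ is the leading left singular vector of $B$. The matrices $A$ and $B$ are independent. By Lemma 6,

$$\Big\|\,\|\Gamma_k\|/\|\Gamma_0\|\,\Big\|_{L^{3/2}(\mathbf Q_n;\,\lambda>2)}\le Ce^{-c|k|},\qquad|k|\le n/2.\tag{28}$$

By (9), $\|\Gamma_0\|^{-1}\le C\sum_k\|\Gamma_k\|/\|\Gamma_0\|$, so $\|\Gamma_0\|^{-1}$ is bounded in the same space. This proves the moment bounds. It also reduces the third claim to the weak convergence of $\mathbf Q_n$. The tightness claim follows from (28) and that convergence.

3) By Oseledets' theorem, the two singular lines of $P$ are approximated in probability by functions of its first and of its last few samples. They are therefore asymptotically independent. In the limit, the condition $U\in\mathcal C$ becomes $[\phi_0]=[\psi_0]$, for the solutions of Lemma 2 belonging to $u$.

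Let $p_\phi$ and $p_\psi$ be the densities of $[Z^{-1/2}\phi_0]$ and $[Z^{-1/2}\psi_0]$ relative to $\omega$. By (27), the limit measure first draws the common line $[v_0]$ with weight

$$\frac1\pi\,p_\phi p_\psi\,d\omega=\frac{\nu^2\sinh2\eta}{\pi\sinh^2x}\,e^{2y}\,d\ell.$$

It then draws the two half-lines independently, conditioned on $[\phi_0]=[v_0]$ and on $[\psi_0]=[v_0]$. By Lemma 2, the transform $\tilde u$ by $v$ has law $\mu$ and is independent of $[v_0]$.

Up to a common scalar, the matrices $M_k/\lambda$ converge to $v_k\det(v_k,\cdot)$. By the tail bound (28), $\Delta'/\lambda$ converges to the same scalar times $I$. Since $I\neq0$, the matrix $\Gamma_0$ converges jointly with $u$ to the one defined in Section IV. For that matrix, $\|Z^{-1/2}\Gamma_0Z^{1/2}\|^2=e^{2y}/|I|^2$ when $N(v_0)=1$. Comparison with (18) shows that $\mathbf Q_n\to\|Z^{-1/2}\Gamma_0Z^{1/2}\|^2\,\mathbf P$. ∎

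## Appendix D. Proof of Lemma 5

By Lemma 4, a subsequence has a bounded limit $f_\infty(\sigma,u,\kappa,\Gamma_0)$. The shift acts continuously, and $\|\Gamma_1\|$ is comparable with $\|\Gamma_0\|$. So $f_\infty$ is shift invariant. By Theorem 1, it is enough to prove invariance under the flow.

Fix $s_0$. Along the flow (5) of the block, put

$$A=\int_{-s_0}^{s_0}\sum_{k\bmod n}\|\Gamma_k\|\sum_{l\in\mathbb Z}\langle l-k\rangle^{-2}(1+|u_l|^6)\,ds.$$

The measure $m_n$ is invariant, so $m_n[A]\le C$ by Lemma 4. Since $A$ is shift invariant,

$$\mathbf P_n\Big[\|\Gamma_0\|A;\ \sum_k\|\Gamma_k\|\le C'\Big]\le C'm_n[A].$$

Thus $A$ is tight under $\|\Gamma_0\|\mathbf P_n$.

Consider $\sum_k(1-|k|/R)_+\,d_k(s)$. At $s=0$ it differs from one by at most $CR^{-1}\sum|k|\,\|\Gamma_k\|$. By (9), its variation over $[-s_0,s_0]$ is at most $CA/R$. So for large $R$, outside a set of small measure,

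$$\max_{|k|\le R}\|\Gamma_k(s)\|\ge c/R\qquad\text{for all }|s|\le s_0.$$

It follows that $\int_{-s_0}^{s_0}\sum_l\langle l\rangle^{-2}|u_l|^6ds$ is tight. By (5), each path $u_l(\cdot)$ is then tight in $C[-s_0,s_0]$, and every limit is a tame solution.

The solution obtained by transforming $\Phi_s\tilde u$ is also tame, by (14). Uniqueness identifies the two. Since $\Gamma_0$ solves the linear equation (8), the states at distances $0$ and $s$ converge jointly to those of the infinite-lattice flow, which we again denote by $\Phi_s$.

By linearity we may assume that $0\le f_n\le1$. Let $\chi\ge0$ be a test function, and let $\chi_1(\Gamma_0)\in[0,1]$ be continuous and vanish near zero. Invariance gives

$$\mathbf P_n[f_n\chi]\ge\mathbf P_n[f_n\,\chi_1\,(\chi\circ\Phi_s)].$$

Integrate in $\sigma$, let $n\to\infty$, and let $\chi_1$ increase to one. We obtain $\int\mathbf P[f_\infty\chi]\,d\sigma\ge\int\mathbf P[f_\infty\,(\chi\circ\Phi_s)]\,d\sigma$. The same argument applied to $1-f_n$ gives the reverse inequality, because $\mathbf P$ is invariant. So $f_\infty$ is invariant under the flow. ∎
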